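# Interaction in Lossy Single-Server Information Retrieval: The Rate-Distortion-Leakage Trade-off to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Yakimenka, Lin, Rosnes, and Kliewer gave a single-letter formula $R(D,L)$ for the least download rate at which one query retrieves a large file from a single server with distortion $D$ and leakage $L$. We extend their theorem to any number of rounds and sharpen it to second order in the file size $\beta$. For finite alphabets, arbitrarily correlated files, and every convex leakage metric, we determine the optimal rate to within $O(\log\beta/\beta)$ and show that it equals $R(D,L)-\Gamma/\sqrt\beta+o(1/\sqrt\beta)$ for an explicit $\Gamma\ge0$. Two rounds suffice, and the optimal curve is attained to this accuracy by schemes that do not know the distribution of the data. The constant $\Gamma$ can be positive even for three independent files, so $R(D,L)$ is not a lower bound at finite file size once interaction is allowed. For Gaussian files we also find the third-order term. Finally, $R(D,L)$ is an asymptotic lower bound uniformly over all sources exactly when the number of files is $o(\beta)$.

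## I. Introduction

Private information retrieval (PIR) [1] lets a user fetch a file while hiding which file she wants. With one server, perfect privacy and perfect recovery force her to download the whole dataset. The cost drops if some leakage is tolerated [2], and it drops further if some distortion is tolerated as well.

Weng *et al.* [3, Thm. 1] described the resulting trade-off for memoryless datasets by a single-letter function $R(D,L)$. They proved that it bounds the rate from below for every file size $\beta$, and they sketched its achievability as $\beta\to\infty$. In their theorem the user sends one query, and the distribution of the data is known.

Suppose instead that the server may speak before the user commits to a query. It can then report which files happen to compress well, and she can favor those files as decoys. We determine how much this, or any other use of interaction, can save. Our contributions are as follows.

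- We characterize the optimal rate over all interactive schemes, for every $\beta$, up to an explicit term of order $\log\beta/\beta$ (Theorem 1). Two-round schemes that do not depend on the distribution attain the characterization.
- We find the exact second-order term and a necessary and sufficient condition for it to vanish (Theorem 2). This is our main result.
- For independent files and hard decision leakage, we evaluate this term at low distortion. For Gaussian files we determine the optimal rate up to $O(1/\beta)$, with and without interaction (Theorem 3).
- For $\mathsf M$ files and hard decision leakage, we show that the largest saving in distortion due to interaction has order $\min\{1,\sqrt{\mathsf M/\beta}\}$ (Theorem 4).

### A. Related Work

The closest work after [3] is that of Yakimenka *et al.* [4]. For independent uniform files and hard decision leakage, they prove the one-round coding theorem and give a linear program for finite $\beta$, whose size is super-exponential in $\beta$. They do not treat interaction or second-order terms. In classical multi-server PIR, extra rounds do not change the capacity [5], although they help against Byzantine servers [6].

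For ordinary lossy compression under expected distortion, the optimal rate exceeds its limit by a term of order $\log\beta/\beta$ [7], and Fan [8] determined the coefficient for variable-length codes. The term found here is larger and has the opposite sign. A negative term of order $1/\sqrt\beta$ also arises in variable-length compression that allows errors [9]. In channel coding, feedback is known to exploit nonunique optimizers at second order [10].

Several of our tools are classical: Csiszár's dual description of the rate-distortion function [11], used for finite-length converses in [12]; type covering [13]; the perturbation analysis of empirical optimization problems [14]; spherical codebooks [15]; and the decomposition of a vector into level sets [16]. Queries that name a subset of the files appear in [2]–[4]. The change of measure that gives the logarithmic term in our Gaussian converse is of the kind used in [8].

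## II. Preliminaries and System Model

### A. Notation

Let $[a]=\{1,\dots,a\}$. Logarithms are natural, and rates are in nats unless stated otherwise. The uniform probability mass function (PMF) on a set $\mathcal I$ is $\pi_{\mathcal I}$. We write $\langle P,f\rangle$ for the integral of $f$ with respect to a signed measure $P$. Constants in $O(\cdot)$ may depend on everything except $\beta$.

### B. Interactive Single-Server Information Retrieval

The server stores $\mathsf M$ files of $\beta$ symbols each. The $i$-th symbols of the files form a vector $X_i=(X_i^{(1)},\dots,X_i^{(\mathsf M)})\in\mathcal X$. The vectors $X_1,\dots,X_\beta$ are independent with common law $P$, and the files may be correlated with each other. The dataset is $\boldsymbol X=(X_1,\dots,X_\beta)$, and $\hat P$ is its empirical distribution. The requested index $M$ is uniform on $[\mathsf M]$, and the user has a random strategy $\boldsymbol S$. The variables $\boldsymbol X,M,\boldsymbol S$ are independent.

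**Definition 1.** A scheme $\mathscr C$ proceeds in rounds.

1. In each round the user either stops or sends a query from a countable set. Her action is a function of $M$, $\boldsymbol S$, and the earlier messages.
2. The server's answer is a function of $\boldsymbol X$ and the messages so far. It belongs to a binary prefix-free code determined by those messages.
3. For every dataset the user stops almost surely. She then computes her estimate from $M$ and the transcript $T$ of all messages.

The rate $R_{\mathscr C}$ is $(\log2)/\beta$ times the expected total number of answer bits. The distortion $D_{\mathscr C}$ is the expected per-symbol distortion of the requested file under a measure $d$. Except in the Gaussian case, we assume $0\le d\le1$.

As in [3], the leakage metric $\rho$ is a convex function of the channel from $M$ to the server's observation, and it is unchanged by an injective relabeling of the outputs. Examples are the mutual information $I(M;Q)$ and the *hard decision leakage*, or accuracy, $\mathsf E\max_mP_{M|Q}(m|Q)$. Fix $L$, and let $\mathcal W$ be the set of channels from $[\mathsf M]$ to countable sets that satisfy $\rho\le L$. We assume that $\mathcal W$ is nonempty. Privacy must hold for every dataset:

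$$W_{\boldsymbol x}\triangleq P_{T|M,\boldsymbol X=\boldsymbol x}\in\mathcal W\quad\text{for all }\boldsymbol x.\tag{1}$$

For one round this is the constraint of [3]. All schemes below are required to satisfy (1).

### C. Problem Formulation

Let $R^{(r)}_\beta(D,L)$ be the infimum of $R_{\mathscr C}$ over schemes with at most $r$ rounds and $D_{\mathscr C}\le D$. The value $r=\infty$ places no limit on the number of rounds.

Let $\mathcal Y$ be the $\mathsf M$-fold product of the reconstruction alphabet. For a PMF $p$ on $[\mathsf M]$, put

$$d_p(x,y)=\sum_mp_m\,d(x^{(m)},y^{(m)}).$$

On sequences, $d_p$ denotes the average over the $\beta$ positions. Write $p_Q=P_{M|Q}(\cdot|Q)$. The function of [3, Thm. 1] is

$$R(D,L)=\inf\bigl\{I(X;Y|Q):\ P_{Q|M}\in\mathcal W,\ \mathsf E\,d_{p_Q}(X,Y)\le D\bigr\},\tag{2}$$

where $X\sim P$ is independent of $(M,Q)$ and $Y$ is drawn from a test channel $P_{Y|X,Q}$. Let

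$$D_{\min}=\inf\{D:R(D,L)<\infty\},\qquad D_{\max}=\frac1{\mathsf M}\sum_m\inf_y\mathsf E\,d(X^{(m)},y).$$

For $s\ge0$, let $F_s(p)=\inf_{P_{Y|X}}\{I(X;Y)+s\,\mathsf E\,d_p(X,Y)\}$ and

$$\Lambda_s(P)=\inf_{D}\{R(D,L)+sD\}=\inf_{P_{Q|M}\in\mathcal W}\mathsf E\,F_s(p_Q).\tag{3}$$

The user can time-share two schemes by announcing a coin toss in her first query, as in [3, Lemma 1]. This preserves (1) because $\rho$ is convex. Hence $R^{(r)}_\beta$ and $R$ are convex and nonincreasing in $D$. Any such function $f$ satisfies, in the interior of its domain,

$$f(D)=\max_{s\ge0}\Bigl\{\inf_{D'}[f(D')+sD']-sD\Bigr\}.\tag{4}$$

## III. Rate-Distortion-Leakage Trade-off

We first record the facts on which all our converses rest. For a finitely supported PMF $\nu$ on $\mathcal Y$, define

$$j_{s,p,\nu}(x)=-\log\sum_y\nu(y)e^{-sd_p(x,y)}.$$

Call a function $j$ an *$(s,p)$-potential* if $\mathsf E\,e^{j(X)-sd_p(X,y)}\le1$ for all $y\in\mathcal Y$.

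**Lemma 1.**

(i) *In any scheme, each transcript $t$ determines a set $\mathcal A_t$ of datasets, a PMF $p_t$, and a sequence $\boldsymbol y_t\in\mathcal Y^\beta$ with the following properties. Given $T=t$, the dataset has law $P^\beta(\cdot|\mathcal A_t)$. The posterior of $M$ given $t$ is $p_t$ under every channel $W_{\boldsymbol x}$ that can output $t$. Moreover,*

$$\beta R_{\mathscr C}\ge\mathsf E\log\frac1{P^\beta(\mathcal A_T)},\qquad D_{\mathscr C}=\mathsf E\,d_{p_T}(\boldsymbol X,\boldsymbol y_T).$$

(ii) *If $j$ is an $(s,p)$-potential, then for all $\boldsymbol y$ and all $\mathcal A$ of positive probability,*

$$\frac1\beta\log\frac1{P^\beta(\mathcal A)}\ge\mathsf E\bigl[\langle\hat P,j\rangle-sd_p(\boldsymbol X,\boldsymbol y)\bigm|\boldsymbol X\in\mathcal A\bigr].\tag{5}$$

(iii) *If $0\le d\le1$, there is an $(s,p)$-potential $j$ with $0\le j\le s$ and $\langle P,j\rangle\ge F_s(p)$. For finite alphabets it can be taken of the form $j_{s,p,\nu}$.*

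*Proof:* See Appendix A. ∎

### A. Optimal Download Rate for a Finite File Size

For finite alphabets, define

$$\underline R_\beta(D,L)=\sup_{s\ge0}\{\mathsf E\,\Lambda_s(\hat P)-sD\},\qquad\varepsilon_\beta=5(|\mathcal X||\mathcal Y|+1)\frac{\log(\beta+1)}\beta .$$

**Theorem 1.** *Let the alphabets be finite. For all $\beta\ge1$ and $D>D_{\min}$,*

$$R(D,L)\le R^{(1)}_\beta(D,L)\le R(D,L)+\varepsilon_\beta,\tag{6}$$

$$\underline R_\beta(D,L)\le R^{(\infty)}_\beta(D,L)\le R^{(2)}_\beta(D,L)\le\underline R_\beta(D,L)+\varepsilon_\beta.\tag{7}$$

*Moreover, for each $s\ge0$ there is a two-round scheme, not depending on $P$, that minimizes $R_{\mathscr C}+sD_{\mathscr C}$ over all schemes to within $\varepsilon_\beta$, simultaneously for every $P$.*

*Proof:* See Appendix B. ∎

Line (6) is a routine quantitative form of [3, Thm. 1], included for comparison. The function $\Lambda_s$ is concave in $P$ by (8) below. The gain from interaction is therefore governed by the gap in Jensen's inequality $\mathsf E\,\Lambda_s(\hat P)\le\Lambda_s(P)$.

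### B. The Second-Order Term

Let the alphabets be finite. Choose $P_{Q|M}\in\mathcal W$ and a PMF $\nu_q$ on $\mathcal Y$ for each query $q$, and consider the law of $(p_Q,\nu_Q)$. Let $\mathcal M$ be the weak closure of the set of all such laws. It is compact, and it is convex by time-sharing. For $\mu\in\mathcal M$, put

$$g_{s,\mu}(x)=\int j_{s,p,\nu}(x)\,\mu(dp,d\nu).$$

The standard identity $F_s(p)=\min_\nu\langle P,j_{s,p,\nu}\rangle$ [11] and (3) give

$$\Lambda_s(P')=\min_{\mu\in\mathcal M}\langle P',g_{s,\mu}\rangle\quad\text{for every PMF }P'\text{ on }\mathcal X.\tag{8}$$

Fix $D\in(D_{\min},D_{\max})$. Appendix C shows that $\Lambda_s(P)-sD$ has a unique maximizer $s^*$, and that $s^*>0$. Let $\mathcal M^*$ be the set of minimizers in (8) for $s=s^*$ and $P'=P$. Write

$$g_\mu=g_{s^*,\mu},\qquad\delta_\mu=\partial_s\langle P,g_{s,\mu}\rangle\big|_{s=s^*}.$$

Thus $\delta_\mu$ is the distortion of the test channels proportional to $\nu(y)e^{-s^*d_p(x,y)}$. Let $\mathcal M^\circ=\mathcal M^*$ if $D$ is an interior point of the interval $\{\delta_\mu:\mu\in\mathcal M^*\}$. Otherwise, let $\mathcal M^\circ=\{\mu\in\mathcal M^*:\delta_\mu=D\}$. Finally, let $Z$ be a centered Gaussian vector indexed by $\mathcal X$, with covariance $\operatorname{diag}(P)-PP^{\mathsf T}$.

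**Theorem 2.** *Let the alphabets be finite and $D_{\min}<D<D_{\max}$. For every $2\le r\le\infty$,*

$$R^{(r)}_\beta(D,L)=R(D,L)-\frac{\Gamma}{\sqrt\beta}+o\Bigl(\frac1{\sqrt\beta}\Bigr),$$

*where*

$$\Gamma=\inf_{u\in\mathbb R}\ \mathsf E\max_{\mu\in\mathcal M^*}\bigl\{\langle Z,g_\mu\rangle+u(\delta_\mu-D)\bigr\}\in[0,\infty).\tag{9}$$

*Furthermore, $\Gamma=0$ if and only if the functions $g_\mu$, $\mu\in\mathcal M^\circ$, all agree on the support of $P$.*

*Proof:* See Appendix C. ∎

In particular, $R(D,L)$ is the limiting rate for any number of rounds. Interaction helps at second order when the optimal solutions of the single-letter problem tie on average but not on each dataset.

### C. Independent Files

Such ties are common. Consider hard decision leakage, and write

$$L=\frac\alpha N+\frac{1-\alpha}{N+1},\qquad N\in[\mathsf M-1],\quad0\le\alpha\le1.$$

Put $\alpha_N=\alpha$, $\alpha_{N+1}=1-\alpha$, and $\bar N=N+1-\alpha$. Let $\mathcal K$ be the set of $a\in[0,1]^{\mathsf M}$ such that

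$$\sum_ma_m=\alpha\mathsf M,\qquad Na_m\le\alpha\mathsf M,\qquad(N+1)(1-a_m)\le(1-\alpha)\mathsf M\quad\text{for all }m.$$

With independent standard normal variables $\zeta_m$, define

$$G=\frac1{\mathsf M}\,\mathsf E\max_{a\in\mathcal K}\sum_ma_m\zeta_m .$$

The maximum is attained greedily, so $G$ is a linear combination of expected normal order statistics. It is positive exactly when $\mathcal K$ has more than one point, that is, when $0<\alpha<1$ and $\mathsf M\ge N+2$.

**Theorem 3.** *Let the files be independent with common symbol distribution $P_0$, let $\rho$ be the hard decision leakage, and let $2\le r\le\infty$.*

(a) *Suppose that the source and reconstruction alphabets are the same finite field, that $P_0$ has full support, and that $d(x,y)=d_0(x-y)$ with $d_0(z)=0$ if and only if $z=0$. Let $\mathsf V=\operatorname{Var}[\log P_0(X^{(1)})]$. For all sufficiently small $D>0$,*

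$$R^{(r)}_\beta(D,L)=R(D,L)-G\sqrt{\frac{\mathsf V}\beta}+O\Bigl(\frac{\log\beta}\beta\Bigr).$$

(b) *Suppose that $P_0$ is Gaussian with variance $\sigma^2$, that $d$ is the squared error, and that $0<D\le\sigma^2\bar N/(4N+4)$. Then*

$$R(D,L)=\sum_{n\in\{N,N+1\}}\frac{n\alpha_n}2\log\frac{\sigma^2\bar N}{nD},\tag{10}$$

*and*

$$R^{(1)}_\beta(D,L)=R(D,L)+\frac{\log\beta}{2\beta}+O\Bigl(\frac1\beta\Bigr),$$

$$R^{(r)}_\beta(D,L)=R(D,L)-\frac G{\sqrt{2\beta}}+\frac{\log\beta}{2\beta}+O\Bigl(\frac1\beta\Bigr).$$

*Proof:* See Appendix D. ∎

The rate (10) is the one achieved by "Shannon's scheme" in [3].

### D. A Growing Number of Files

The constants above depend on $\mathsf M$ and on the alphabets. The next result holds uniformly.

**Theorem 4.**

(a) *For arbitrary alphabets, $0\le d\le1$, every $\beta$, and $D>D_{\min}$,*

$$R^{(\infty)}_\beta(D,L)\ge R(D+\Delta,L),\qquad\Delta=\min_{n\in\mathbb N}\Biggl\{\frac1n+\sqrt{\frac{\mathsf M\log(e(n+1))}{2\beta}}\Biggr\}.$$

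*For hard decision leakage one can take $\Delta=\sqrt{\mathsf M\log2/(2\beta)}$.*

(b) *For every even $\mathsf M\ge48$ and every $\beta$, there are a source over a finite field, a translation invariant $d$ with values in $[0,1]$, and a $D>D_{\min}$ such that, at hard decision leakage $L=2/\mathsf M$,*

$$R^{(2)}_\beta(D,L)<R\Bigl(D+\tfrac1{640}\min\{1,\sqrt{\mathsf M/\beta}\},\,L\Bigr).$$

*Proof:* See Appendix E. ∎

Thus the converse of [3] extends to interactive schemes, with a distortion loss that vanishes uniformly over sources and leakage constraints, if and only if $\mathsf M=o(\beta)$.

## IV. Numerical Results

The synthetic Gaussian dataset of [3] has $\mathsf M=4$ and $\sigma^2=9$. Its means are known and can be subtracted. The expected order statistics of four standard normal variables are $\pm1.0294$ and $\pm0.2970$, so Theorem 3(b) gives the following values.

| $L$ | $(N,\alpha)$ | Valid for $D\le$ | $G$ | Leading saving (bits per symbol) |
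|---|---|---|---|---|
| 0.75 | (1, 0.5) | 1.68 | 0.332 | $0.338/\sqrt\beta$ |
| 0.60 | (1, 0.2) | 2.02 | 0.206 | $0.210/\sqrt\beta$ |
| 0.50 | (1, 0) | 2.25 | 0 | $O(1/\beta)$ |
| 0.40 | (2, 0.4) | 1.95 | 0.169 | $0.173/\sqrt\beta$ |
| 0.30 | (3, 0.6) | 1.91 | 0 | $O(1/\beta)$ |

In the scheme that achieves these savings, the length of the first answer does not grow with $\beta$. The expansions are asymptotic, and they make no claim about the size $\beta=3$ simulated in [3].

## V. Conclusion

For a fixed number of files, $R(D,L)$ remains the limiting download rate under arbitrary interaction. A second round saves $\Gamma/\sqrt\beta$ and removes the need to know the distribution, while further rounds save at most $O(\log\beta/\beta)$. When the number of files is comparable to the file size, interaction can help at first order. Beyond the Gaussian case of Theorem 3(b), we have not determined the second-order term for infinite alphabets.

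## Appendix A: Proof of Lemma 1

(i) Let $\mathcal A_t$ be the set of datasets on which the server replies to the queries in $t$ with the answers in $t$. Let $\mathcal B_t$ be the set of values of $(M,\boldsymbol S)$ for which the user, given those answers, sends those queries and then stops. By induction on the rounds,

$$\{T=t\}=\{\boldsymbol X\in\mathcal A_t\}\cap\{(M,\boldsymbol S)\in\mathcal B_t\}.$$

Hence $M$ and $\boldsymbol X$ are independent given $T=t$. Take $p_t$ to be the law of $M$ given $\mathcal B_t$, and let $\boldsymbol y_t$ list the user's estimates for all $\mathsf M$ indices. This gives every claim except the bound on the rate.

Now fix $(M,\boldsymbol S)$. The sets $\mathcal A_t$ with $(M,\boldsymbol S)\in\mathcal B_t$ partition the datasets, up to a null set. The concatenated answers form a prefix-free code for the cell that contains $\boldsymbol X$. Their expected length is therefore at least the entropy of the partition. Averaging over $(M,\boldsymbol S)$ gives the bound.

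(ii) Let $\iota=\sum_i[j(X_i)-sd_p(X_i,y_i)]$. By independence, $\mathsf E\,e^\iota\le1$. By Jensen's inequality,

$$\mathsf E[\iota|\mathcal A]\le\log\mathsf E[e^\iota|\mathcal A]\le-\log P^\beta(\mathcal A).$$

(iii) Consider the closed convex hull in $L^2(P)$ of the functions $e^{-sd_p(\cdot,y)}$, $y\in\mathcal Y$. It is weakly compact, and its members take values in $[e^{-s},1]$. The continuous convex functional $\psi\mapsto-\langle P,\log\psi\rangle$ therefore has a minimizer $\psi$ on it. Put $j=-\log\psi$. Differentiating along the segment from $\psi$ to $e^{-sd_p(\cdot,y)}$ shows that $j$ is a potential.

For finitely supported $\nu$, the test channel proportional to $\nu(y)e^{-sd_p(x,y)}$ shows that $F_s(p)\le\langle P,j_{s,p,\nu}\rangle$. Passing to the closure gives $F_s(p)\le\langle P,j\rangle$. For finite alphabets the convex hull is already closed, so $j=j_{s,p,\nu}$ on the support of $P$ for some $\nu$. ∎

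Parts (i) and (ii) together show that, if $j_t$ is an $(s,p_t)$-potential for each $t$, then

$$R_{\mathscr C}+sD_{\mathscr C}\ge\mathsf E\langle\hat P,j_T\rangle.\tag{11}$$

## Appendix B: Proof of Theorem 1

**Converse.** For each $p$, choose $\nu(p)$ as in Lemma 1(iii). By (1) and Lemma 1(i), the law $\mu_{\boldsymbol x}$ of $(p_T,\nu(p_T))$ given $\boldsymbol X=\boldsymbol x$ belongs to $\mathcal M$. Hence (11) and (8) give

$$R_{\mathscr C}+sD_{\mathscr C}\ge\mathsf E\langle\hat P,g_{s,\mu_{\boldsymbol X}}\rangle\ge\mathsf E\,\Lambda_s(\hat P).\tag{12}$$

With one round, $\mu_{\boldsymbol x}$ does not depend on $\boldsymbol x$, so the middle term is at least $\Lambda_s(P)$. Both lower bounds follow.

**Achievability.** Put $\kappa=|\mathcal X||\mathcal Y|$. There are at most $(\beta+1)^\kappa$ joint types $\tau$ on $\mathcal X\times\mathcal Y$. Write $I(\tau)$ for the mutual information of $\tau$, and let $\boldsymbol x$ have the first marginal of $\tau$ as its type. We use two standard estimates [13, Ch. 2].

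- A uniform sequence from the type class of the second marginal has joint type $\tau$ with $\boldsymbol x$ with probability at least $(\beta+1)^{-\kappa}e^{-\beta I(\tau)}$.
- A sequence with any product law $\nu^\beta$ does so with probability at most $e^{-\beta I(\tau)}$.

By the first estimate and a union bound, there is a list of $\lceil(1+\beta\log|\mathcal X|)(\beta+1)^\kappa e^{\beta I(\tau)}\rceil$ sequences that contains such a partner for every $\boldsymbol x$ of this type. Fix one list for each $\tau$. Naming $\tau$ and an entry of its list in binary costs at most $\beta I(\tau)+(3\kappa+3)\log(\beta+1)$ nats.

By the second estimate, for every $\nu$,

$$e^{-\beta\langle\hat P,j_{s,p,\nu}\rangle}=\sum_{\boldsymbol y}\nu^\beta(\boldsymbol y)e^{-s\beta d_p(\boldsymbol x,\boldsymbol y)}\le(\beta+1)^\kappa\max_\tau e^{-\beta[I(\tau)+s\langle\tau,d_p\rangle]},$$

where $\tau$ ranges over the joint types with first marginal $\hat P$. Given $p$, let the server use the maximizing $\tau$. For every dataset, the rate of this answer plus $s$ times its $d_p$-distortion is at most

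$$\min_\nu\langle\hat P,j_{s,p,\nu}\rangle+(4\kappa+3)\frac{\log(\beta+1)}\beta.\tag{13}$$

The two-round scheme works as follows. The first query is constant, and the server answers with $\hat P$, using at most $(\kappa+1)\log(\beta+1)$ nats. The user then draws $Q$ from a pre-agreed channel in $\mathcal W$ that attains $\Lambda_s(\hat P)$ in (3) to within $\log(\beta+1)/\beta$. The server answers as above with $p=p_Q$.

For a fixed dataset the transcript is a relabeling of $Q$, so (1) holds. By (13),

$$R_{\mathscr C}+sD_{\mathscr C}\le\mathsf E\,\Lambda_s(\hat P)+\varepsilon_\beta .$$

The scheme does not depend on $P$, so (12) gives the last assertion of the theorem. Applying (4) to $R^{(2)}_\beta$ gives (7).

For (6), omit the first round and choose the channel for $P$ instead of $\hat P$. The expectation of the first term in (13) is at most $F_s(p)$. Hence $R_{\mathscr C}+sD_{\mathscr C}\le\Lambda_s(P)+\varepsilon_\beta$, and (4) applies again. ∎

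## Appendix C: Proof of Theorem 2

Write $R=R(D,L)$. The function $j_{s,p,\nu}(x)$ vanishes at $s=0$. Its first derivative in $s$ is the mean of $d_p(x,Y)$ under the PMF proportional to $\nu(y)e^{-sd_p(x,y)}$, and its second derivative is minus the corresponding variance. These derivatives lie in $[0,1]$ and $[-1/4,0]$, respectively, and are continuous in $(s,p,\nu)$.

**Uniqueness of $s^*$.** By Pinsker's inequality, the distortion in (2) is at least $D_{\max}-\sqrt{I(X;Y|Q)/2}$. Hence $R>0$. By (4), the concave function $\Lambda_s(P)-sD$ attains the maximum $R$. It vanishes at $s=0$, so every maximizer is positive.

Suppose that the maximizers fill an interval of positive length. Take an interior point and a minimizer $\mu$ of (8) at that point. The concave function $s\mapsto\langle P,g_{s,\mu}\rangle-sD$ is at least $R$ on the interval and equals $R$ at an interior point, so it equals $R$ throughout.

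Its second derivative therefore vanishes. This means that $d_p(x,\cdot)$ is constant on the support of $\nu$ for $(P\times\mu)$-almost every $(x,p,\nu)$. The function is then a multiple of $s$, and it cannot equal the positive constant $R$ on an interval. Thus $s^*$ is unique.

**Lower bound.** By Theorem 1, it suffices to expand $\underline R_\beta$. Let $Z_\beta=\sqrt\beta(\hat P-P)$. By the central limit theorem and bounded second moments, we can couple $Z_\beta$ with $Z$ so that $\mathsf E\|Z_\beta-Z\|_1\to0$. Define

$$h(u)=\mathsf E\min_{\mu\in\mathcal M^*}\{\langle Z,g_\mu\rangle+u(\delta_\mu-D)\}.$$

Since $Z$ is symmetric, $\sup_uh(u)=-\Gamma$.

The function $\Phi(\mu)=\langle P,g_\mu\rangle-\Lambda_{s^*}(P)$ is continuous and nonnegative, and its zero set is $\mathcal M^*$. Fix $u$ and put $s=s^*+u/\sqrt\beta$. Taylor's theorem and (8) give

$$\sqrt\beta\,[\Lambda_s(\hat P)-sD-R]=\min_{\mu\in\mathcal M}\bigl\{\sqrt\beta\,\Phi(\mu)+\langle Z_\beta,g_\mu\rangle+u(\delta_\mu-D)\bigr\}+O\Bigl(\frac{1+\|Z_\beta\|_1}{\sqrt\beta}\Bigr).\tag{14}$$

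Replacing $Z_\beta$ by $Z$ changes the minimum by at most $s^*\|Z_\beta-Z\|_1$. After this replacement, compactness shows that the minimum increases with $\beta$ to the minimum over $\mathcal M^*$. By dominated convergence, the expectation of (14) tends to $h(u)$. As $u$ is arbitrary,

$$\liminf_{\beta\to\infty}\sqrt\beta\,(\underline R_\beta-R)\ge-\Gamma.$$

**Upper bound.** By (8), $|\Lambda_s(\hat P)-\Lambda_s(P)|\le s\|\hat P-P\|_1$. So the concave functions $\mathsf E\,\Lambda_s(\hat P)-sD$ converge pointwise to a function whose unique maximizer is $s^*$. For large $\beta$ they therefore have maximizers $s_\beta$, and

$$s_\beta\to s^*.\tag{15}$$

Put $u_\beta=\sqrt\beta(s_\beta-s^*)$. This sequence need not be bounded, so we use concavity in place of (14). Pointwise on $\mathcal X$,

$$g_{s_\beta,\mu}\le g_\mu+(s_\beta-s^*)\,\partial_sg_{s,\mu}\big|_{s=s^*}.$$

Restricting the minimum in (8) to $\mathcal M^*$ now gives

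$$\sqrt\beta\,(\underline R_\beta-R)\le h(u_\beta)+s^*\,\mathsf E\|Z_\beta-Z\|_1+|s_\beta-s^*|\,\mathsf E\|Z_\beta\|_1\le-\Gamma+o(1).$$

This proves the expansion.

**Positivity.** Apply (14) with $P$ in place of $\hat P$ and $0$ in place of $Z_\beta$. The left side is nonpositive, so $\min_{\mathcal M^*}u(\delta_\mu-D)\le0$ for $u=\pm1$. Since $\mathcal M^*$ is convex, some $\mu_0\in\mathcal M^*$ has $\delta_{\mu_0}=D$.

If $D$ is interior to $\{\delta_\mu:\mu\in\mathcal M^*\}$, the expectation in (9) tends to infinity with $|u|$, so the infimum is attained. Otherwise $\delta_\mu-D$ has constant sign on $\mathcal M^*$. Sending $u$ to infinity with the opposite sign then gives $\Gamma=\mathsf E\max_{\mathcal M^\circ}\langle Z,g_\mu\rangle$, by compactness and monotone convergence. In both cases there is a finite $u_0$ such that

$$\Gamma=\mathsf E\max_{\mu\in\mathcal M^\circ}\{\langle Z,g_\mu-g_{\mu_0}\rangle+u_0(\delta_\mu-D)\}.$$

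The integrand is nonnegative, as the choice $\mu=\mu_0$ shows.

Each function $g_\mu-g_{\mu_0}$ has mean zero under $P$. If one of them is nonzero on the support of $P$, then $\langle Z,g_\mu-g_{\mu_0}\rangle$ is a nondegenerate Gaussian variable, and $\Gamma>0$. If all of them vanish there, then $\Gamma=0$. This follows from $u=0$ in (9) in the first case, and from the formula for $\Gamma$ in the second. ∎

## Appendix D: Proof of Theorem 3

### A. Reduction to a Linear Program

This subsection applies to any source under hard decision leakage. Order the entries of a PMF $p$ as $p_{(1)}\ge\dots\ge p_{(\mathsf M)}$, and put $p_{(\mathsf M+1)}=0$. Give the set $\mathcal I$ of the first $n$ indices the weight $\lambda_{\mathcal I}(p)=n(p_{(n)}-p_{(n+1)})$, and give all other sets weight zero. Then

$$\sum_{\mathcal I}\lambda_{\mathcal I}(p)=1,\qquad\sum_{\mathcal I}\lambda_{\mathcal I}(p)\,\pi_{\mathcal I}=p,\qquad\sum_{\mathcal I}\frac{\lambda_{\mathcal I}(p)}{|\mathcal I|}=\max_mp_m.\tag{16}$$

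Let $\mathcal P$ be the polytope of PMFs $w$ on the nonempty subsets of $[\mathsf M]$ that satisfy

$$\sum_{\mathcal I}w_{\mathcal I}\pi_{\mathcal I}=\pi_{[\mathsf M]},\qquad\sum_{\mathcal I}\frac{w_{\mathcal I}}{|\mathcal I|}\le L.$$

By (16), $\mathsf E\,\lambda(p_Q)\in\mathcal P$ for every channel in $\mathcal W$. Conversely, each $w\in\mathcal P$ defines a channel in $\mathcal W$: a user who wants file $m$ sends $\mathcal I$ with probability $\mathsf Mw_{\mathcal I}\pi_{\mathcal I}(m)$. The posterior is then $\pi_{\mathcal I}$.

For each $\mathcal I$, let $j_{\mathcal I}$ be an $(s,\pi_{\mathcal I})$-potential. Suppose that (5) holds for it with a constant $c_{\mathcal I}$ added to the right side. The choice $c_{\mathcal I}=0$ is always allowed. Apply these inequalities to $(\mathcal A_t,\boldsymbol y_t)$ and average them with the weights $\lambda_{\mathcal I}(p_t)$. Since $\mathsf E[\lambda(p_T)|\boldsymbol X]\in\mathcal P$, Lemma 1(i) yields

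$$R_{\mathscr C}+sD_{\mathscr C}\ge\mathsf E\min_{w\in\mathcal P}\sum_{\mathcal I}w_{\mathcal I}\bigl(\langle\hat P,j_{\mathcal I}\rangle+c_{\mathcal I}\bigr).\tag{17}$$

With one round, $\mathsf E[\lambda(p_T)|\boldsymbol X]$ is constant, so (17) holds with $P$ in place of $\hat P$.

The variational formula for relative entropy gives $I(X;Y)+s\,\mathsf E\,d_{\pi_{\mathcal I}}(X,Y)\ge\langle P,j_{\mathcal I}\rangle$ for every test channel. The same averaging therefore shows that

$$\Lambda_s(P)\ge\min_{w\in\mathcal P}\sum_{\mathcal I}w_{\mathcal I}\langle P,j_{\mathcal I}\rangle.\tag{18}$$

### B. The Optimal Face

We take $j_{\mathcal I}(x)=\sum_{m\in\mathcal I}j_{|\mathcal I|}(x^{(m)})$, with $j_n$ specified below, and put $f_n=n\langle P_0,j_n\rangle$. We need the following property.

$(\ast)$ The line through $(1/N,f_N)$ and $(1/(N+1),f_{N+1})$ is strictly decreasing and lies strictly below all other points $(1/n,f_n)$, $n\in[\mathsf M]$.

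*Case (a).* Let

$$j_n(x)=-\log P_0(x)-\log\sum_ze^{-sd_0(z)/n}.$$

The potential condition holds with equality. As $s\to\infty$, we have $f_n\to nH(P_0)$, which is a strictly convex and strictly decreasing function of $1/n$. So $(\ast)$ holds for all $s$ beyond some $s_0$.

*Case (b).* Normalize to $P_0=\mathcal N(0,1)$, and set $s=\bar N/(2D)$. Let

$$j_n(x)=\begin{cases}\frac12x^2+\frac12\log(2s/n),&n<2s,\\ sx^2/n,&n\ge2s.\end{cases}$$

A Gaussian integral verifies the potential condition. We have $f_n=s\,\phi(2s/n)$, where $\phi(u)=1$ for $u\le1$ and $\phi(u)=(1+\log u)/u$ for $u\ge1$. The function $\phi$ is concave on $[0,\sqrt e]$, and it is strictly convex and strictly decreasing on $[\sqrt e,\infty)$.

The assumption on $D$ says that $u_1=2s/(N+1)\ge4$. Consider the line that meets $\phi$ at $u_1$ and $u_2=2s/N$. By strict convexity, it lies strictly below $\phi$ on $[\sqrt e,\infty)\setminus[u_1,u_2]$. Its value at $0$ is less than

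$$\phi(u_1)-u_1\phi'(u_1)=\frac{1+2\log u_1}{u_1}<1.$$

By concavity, it also lies strictly below $\phi$ on $[0,\sqrt e]$. This proves $(\ast)$.

*Both cases.* By $(\ast)$, the minimum in (18) equals

$$v(s)=\alpha f_N+(1-\alpha)f_{N+1}.$$

It is attained exactly on the face $\mathcal P^*$ of those $w$ that give mass $\alpha_n$ to the sets of size $n$, for $n\in\{N,N+1\}$.

For $w\in\mathcal P^*$, put $a_m=\Pr(|\mathcal I|=N\mid M=m)$. Then

$$\Pr(m\in\mathcal I,\,|\mathcal I|=N)=\frac{Na_m}{\mathsf M},\qquad\Pr(m\in\mathcal I,\,|\mathcal I|=N+1)=\frac{(N+1)(1-a_m)}{\mathsf M},$$

so $a\in\mathcal K$. Every $a\in\mathcal K$ arises in this way, because a vector in $[0,1]^{\mathsf M}$ with integer sum $n$ is a convex combination of indicator vectors of $n$-element sets.

Let $\xi_m$ be the empirical mean of $-\log P_0$ over file $m$, minus its expectation. In case (b), $P_0$ here denotes the density, and $\mathsf V=1/2$. For $n\in\{N,N+1\}$, the function $j_n$ differs from $-\log P_0$ by a constant. Hence, for $w\in\mathcal P^*$,

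$$\sum_{\mathcal I}w_{\mathcal I}\langle\hat P,j_{\mathcal I}\rangle=v(s)+\frac1{\mathsf M}\sum_m(N+1-a_m)\,\xi_m.\tag{19}$$

The expected minimum of (19) over $\mathcal P^*$ is $v(s)-\gamma_\beta$, where

$$\gamma_\beta\triangleq\frac1{\mathsf M}\,\mathsf E\max_{a\in\mathcal K}\sum_ma_m\xi_m=G\sqrt{\frac{\mathsf V}\beta}+O\Bigl(\frac1\beta\Bigr).$$

The last step uses the independence of the $\xi_m$ and the mean central limit theorem [17]: a standardized sum of $\beta$ independent copies of a variable with finite third moment is within $O(\beta^{-1/2})$ of the normal law in $L^1$-Wasserstein distance.

### C. Converse

There is an $\eta>0$ such that every vertex of $\mathcal P$ outside $\mathcal P^*$ has cost at least $v(s)+\eta$ in (18). Perturb the cost vector by $e$. The minimum over $\mathcal P$ then falls short of the minimum over $\mathcal P^*$ by at most

$$(2\|e\|_\infty-\eta)^+\le\|e\|_\infty^2/\eta.$$

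For $e_{\mathcal I}=\langle\hat P-P,j_{\mathcal I}\rangle+c_{\mathcal I}$ with $c_{\mathcal I}=O(\log\beta/\beta)$, this has expectation $O(1/\beta)$. Suppose that $c_{\mathcal I}=c$ for all sets of size $N$ or $N+1$. Then (17) gives

$$R_{\mathscr C}+sD_{\mathscr C}\ge v(s)-\gamma_\beta+c-O(1/\beta).\tag{20}$$

With one round, the same bound holds without $\gamma_\beta$.

In case (a) we take all $c_{\mathcal I}=0$. In case (b) we take $c_{\mathcal I}=0$ for the other sizes and improve $c$ as follows.

Let $|\mathcal I|=n\in\{N,N+1\}$, $k=n\beta$, and $\theta=n/(2s)\le1/4$. Restrict $\boldsymbol x$ and $\boldsymbol y$ to the files in $\mathcal I$. The variable $\iota$ of Appendix A is then the log-likelihood ratio of $\mathcal N(\boldsymbol y,\theta I_k)$ to $\mathcal N(0,I_k)$.

Under the first of these laws, $\iota$ is a constant minus $(1-\theta)/2$ times a noncentral chi-squared variable with $k$ degrees of freedom. Such a variable is the sum of a central $\chi^2_{k-1}$ variable and an independent term. For $\beta\ge3$, the density of $\iota$ is therefore at most $C/\sqrt\beta$, with $C$ independent of $\boldsymbol y$. Changing the measure gives

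$$P^\beta(\iota>z)\le Ce^{-z}/\sqrt\beta\quad\text{for all }z.$$

Thus $\Pr(\iota>z\mid\mathcal A)\le e^{z_0-z}$ with $z_0=\log\bigl(C/(\sqrt\beta\,P^\beta(\mathcal A))\bigr)$, and so $\mathsf E[\iota|\mathcal A]\le z_0+1$. Hence we may take

$$c=\frac{\log\beta}{2\beta}-O(1/\beta).$$

The right side of (10) equals $v(s)-sD$, so (18) shows that it is at most $R(D,L)$. It is attained in (2) by any $w\in\mathcal P^*$, together with Gaussian test channels of distortion $|\mathcal I|/(2s)$ on the files in $\mathcal I$. This proves (10). Now (20) gives both lower bounds in (b).

### D. Achievability for Finite Fields

Consider convolution with the PMF proportional to $e^{-sd_0/n}$. It tends to the identity map as $s\to\infty$, and $P_0$ has full support. After enlarging $s_0$, we can therefore write $P_0$ as the convolution of this PMF with a PMF $\nu_n$, for all $s\ge s_0$ and all $n\in[\mathsf M]$. Then $j_{\mathcal I}=j_{s,\pi_{\mathcal I},\nu}$, where $\nu$ is a product of copies of $\nu_{|\mathcal I|}$. By (8), (18), and (19),

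$$\Lambda_s(P)=v(s),\qquad\mathsf E\,\Lambda_s(\hat P)\le v(s)-\gamma_\beta\qquad(s\ge s_0).$$

The derivative $v'$ is continuous and positive, and it tends to zero. Hence $s^*>s_0$ whenever $0<D<\min\{v'(s_0),D_{\max}\}$. By (15), $s_\beta\ge s_0$ for large $\beta$, and so $\underline R_\beta\le R(D,L)-\gamma_\beta$. Theorem 1 now gives the upper bound in (a), and (20) with $s=s^*$ gives the lower bound.

### E. Achievability for Gaussian Files

**Lemma 2.** *Let $\theta$ range over a compact subset of $(0,1)$. For large $k$ there is a random codebook in $\mathbb R^k$, of log-size $\frac k2\log\frac1\theta+\frac12\log k+O(1)$, such that for every $x\in\mathbb R^k$,*

$$\mathsf E\min_y\|x-y\|^2\le\theta\|x\|^2+(\|x\|-\sqrt k)^2 .$$

*Proof:* Put $\theta_0=\theta-4/(k-1)$. Draw $\lceil\sqrt{2\pi k}\,\theta_0^{-(k-1)/2}\rceil$ independent uniform unit vectors, and add their negatives. Let $B\in[0,1]$ be their largest inner product with a fixed unit vector.

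A spherical cap with base radius $\sqrt z$ has area at least that of its base. It therefore has probability at least $z^{(k-1)/2}/\sqrt{2\pi k}$. For $z\ge0$, this gives

$$\Pr\bigl(1-B^2>\theta_0(1+z)\bigr)\le e^{-(1+z)^{(k-1)/2}}\le e^{-(k-1)z/2}.$$

With $b_0=\sqrt{1-\theta_0}$, it follows that $\mathsf E(b_0^2-B^2)^+\le2/(k-1)$. Since $B\ge b_0-(b_0^2-B^2)^+/b_0$, the mean $b=\mathsf EB$ satisfies

$$b^2\ge2b_0b-b_0^2\ge b_0^2-\frac4{k-1}=1-\theta.$$

Scale the vectors by $b\sqrt k$. By rotation invariance, the expected error at $x$ is

$$\|x\|^2-2b^2\sqrt k\,\|x\|+b^2k=(1-b^2)\|x\|^2+b^2(\|x\|-\sqrt k)^2.\qquad∎$$

In the first round, the server names a vertex $a$ of $\mathcal K$ that maximizes $\sum_ma_m\xi_m$. This takes $O(1)$ bits. The user then sends a set $\mathcal I$ drawn from a corresponding $w\in\mathcal P^*$, so (1) holds. If $|\mathcal I|=n$, the server quantizes the concatenation $\boldsymbol X^{\mathcal I}$ of these files by Lemma 2, with a parameter $\theta_n$ chosen below.

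Let $E_n=\mathsf E\bigl[1\{|\mathcal I|=n\}\,\|\boldsymbol X^{\mathcal I}\|^2/(n\beta)\bigr]$. Since $\|\boldsymbol X^{(m)}\|^2/\beta=1+2\xi_m$,

$$E_N=\alpha+2\gamma_\beta,\qquad E_{N+1}=1-\alpha-2\gamma_\beta .$$

For each fixed set $\mathcal I$, we have $\mathsf E\bigl(\|\boldsymbol X^{\mathcal I}\|-\sqrt{|\mathcal I|\beta}\bigr)^2\le2$. The distortion, averaged over the codebooks, is therefore at most $\sum_n\theta_nE_n+2^{\mathsf M+1}/\beta$. For each $n$ with $\alpha_n>0$, choose

$$\theta_n=\frac{nD}{\bar N}\cdot\frac{\alpha_n}{E_n}\Bigl(1-\frac{2^{\mathsf M+1}}{\beta D}\Bigr).$$

The bound on the distortion then equals $D$, and we fix codebooks that meet it.

The set has size $n$ with probability $\alpha_n$. Using $\alpha_n\log(E_n/\alpha_n)\le E_n-\alpha_n$, the rate is at most

$$R(D,L)+\sum_n\frac n2(E_n-\alpha_n)+\frac{\log\beta}{2\beta}+O\Bigl(\frac1\beta\Bigr).$$

The sum equals $-\gamma_\beta$, which proves the upper bound for two rounds. For one round, use the fixed vector $a=(\alpha,\dots,\alpha)$, for which $E_n=\alpha_n$. ∎

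## Appendix E: Proof of Theorem 4

### A. Part (a)

For any $K$ functions $j$ with values in $[0,s]$, Hoeffding's lemma [18] gives

$$\mathsf E\max_j\langle P-\hat P,j\rangle\le s\sqrt{\frac{\log K}{2\beta}}.\tag{21}$$

For hard decision leakage, use the potentials of Lemma 1(iii) in (17), with $c_{\mathcal I}=0$. There are fewer than $2^{\mathsf M}$ of them. Each $w\in\mathcal P$ defines a channel in $\mathcal W$, so $\sum_{\mathcal I}w_{\mathcal I}F_s(\pi_{\mathcal I})\ge\Lambda_s(P)$. By (21),

$$R_{\mathscr C}+sD_{\mathscr C}\ge\Lambda_s(P)-s\Delta.\tag{22}$$

For a general metric, round each $p$ to a PMF $p'$ whose entries are multiples of $1/(n\mathsf M)$, with $\|p-p'\|_1\le1/n$. There are at most $\binom{(n+1)\mathsf M}{\mathsf M}\le(e(n+1))^{\mathsf M}$ such PMFs, and $|d_p-d_{p'}|\le1/(2n)$.

Let $j_{p'}$ be the potential of Lemma 1(iii). Then $j_{p'}-s/(2n)$ is an $(s,p)$-potential, and its mean is at least $F_s(p)-s/n$. Conditioning on $\boldsymbol X$ and using (1) shows that $\mathsf E\,F_s(p_T)\ge\Lambda_s(P)$. Thus (11) and (21) give (22) again. In both cases the claim follows from (4).

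### B. Part (b)

Let $\ell=\min\{\lfloor\mathsf M/16\rfloor,\beta\}$ and $\epsilon=\sqrt{\ell/\beta}$. Then $\epsilon\ge\frac15\min\{1,\sqrt{\mathsf M/\beta}\}$.

**The source.** For each $k\in\{0,1\}^\ell$, choose a partition of $[\mathsf M]$ into equal halves $\mathcal I_{k,0}$ and $\mathcal I_{k,1}$, so that any two of the $2^{\ell+1}$ halves share at most $3\mathsf M/8$ elements. This can be done greedily. By Hoeffding's bound for sampling without replacement [18], a random partition conflicts with a given one with probability at most $2e^{-\mathsf M/16}$, and $2^{\ell+1}e^{-\mathsf M/16}<1$.

Let $A$ be a large power of two. Let $J\in[\ell]$, $B\in\{0,1\}$, and $U_{k,b}\in[A]$, for all $k$ and $b$, be independent and uniform. Put $X^{(m)}=(m,J,B,U)$ and $\omega_k=k_J\oplus B$. A reconstruction symbol is a triple $(k,b,u)$, and

$$d\bigl(X^{(m)},(k,b,u)\bigr)=\begin{cases}\omega_k/16,&\text{if }m\in\mathcal I_{k,b}\text{ and }u=U_{k,b},\\1,&\text{otherwise.}\end{cases}$$

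Every source symbol has a reconstruction of distortion zero, so $D_{\min}=0$.

**A two-round scheme.** The server first sends the vector $k$ whose $j$-th bit is the majority of those $B_i$ with $J_i=j$. The user returns the bit $b$ for which $M\in\mathcal I_{k,b}$. The server then sends the $\beta$ values of $U_{k,b}$. The leakage is $2/\mathsf M$, and the rate is at most $\log A+\log2$.

Let $S_j=\sum_{i:J_i=j}(-1)^{B_i}$. The fraction of positions with $\omega_k=1$ is $\frac12-\frac1{2\beta}\sum_j|S_j|$. We have $\mathsf ES_j^2=\beta/\ell$ and $\mathsf ES_j^4\le4(\beta/\ell)^2$, so Hölder's inequality gives $\mathsf E|S_j|\ge\frac12\sqrt{\beta/\ell}$. The distortion is therefore at most

$$D\triangleq\frac1{32}-\frac\epsilon{64}.$$

**A lower bound on the single-letter function.** Let $n(x,y)$ count the pairs $(k,b)$ for which some component of $y$ equals $(k,b,U_{k,b})$. Fix $y$, and let $c_{k,b}$ be the number of its components that begin with $(k,b)$. Then

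$$\mathsf E\,A^{n(X,y)}\le\prod_{k,b}(1+c_{k,b})\le2^{\mathsf M}.$$

By the variational formula for relative entropy,

$$I(X;Y|Q)\ge\mathsf E[n(X,Y)]\log A-\mathsf M\log2.\tag{23}$$

Take a nonempty set $\mathcal I$, and put $z=|\mathcal I|/\mathsf M$. Let $(k_0,b_0)$ maximize $|\mathcal I\cap\mathcal I_{k,b}|$. We claim that, for all $x$ and $y$,

$$n(x,y)+2d_{\pi_{\mathcal I}}(x,y)+\frac1{2z}\ge2+\frac{\omega_{k_0}}8.\tag{24}$$

If $n=0$ or $n\ge2$, the left side is at least $5/2$. Suppose that $n=1$, with pair $(k,b)$, and put $f=|\mathcal I\cap\mathcal I_{k,b}|/|\mathcal I|$. Then $f\le1/(2z)$ and $d_{\pi_{\mathcal I}}\ge1-f+f\omega_k/16$. There are two cases.

- If $(k,b)=(k_0,b_0)$, the left side is at least $2+(1-f)+f\omega_{k_0}/8$, which suffices.
- Otherwise, the choice of $(k_0,b_0)$ and the intersection bound give $2fz\le z+3/8$. The left side is then at least $2+1/(8z)$, which also suffices.

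Average (24) with the weights $\lambda_{\mathcal I}(p_Q)$ of (16), and take expectations. Each $\omega_k$ is a fair bit independent of $Q$, and the leakage is at most $2/\mathsf M$. Hence

$$\mathsf E\,n(X,Y)+2\,\mathsf E\,d_{p_Q}(X,Y)\ge1+\tfrac1{16}.$$

At distortion $D+\epsilon/128$, this forces $\mathsf E\,n(X,Y)\ge1+\epsilon/64$. By (23),

$$R(D+\epsilon/128,\,2/\mathsf M)\ge(1+\epsilon/64)\log A-\mathsf M\log2.$$

For large $A$, this exceeds the rate of the scheme.

**Translation invariance.** Identify the disjoint union of the two symbol alphabets with a basis, over $\mathbb F_3$, of a finite field. Put $d_0(x-y)=d(x,y)$ for source symbols $x$ and reconstruction symbols $y$, and put $d_0=1$ elsewhere.

Let $\hat y$ be a field element outside the original reconstruction alphabet. It can have $d_0(x-\hat y)<1$ only if $\hat y=x-x'+y$ with $x'\ne x$, and this equation determines $x$. So $\hat y$ has distortion less than one for at most one source symbol. It can be replaced by an original reconstruction symbol of distortion zero for that source symbol, or by any original symbol if there is none. Allowing all field elements as reconstructions therefore leaves $R(\cdot,L)$ unchanged. ∎

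## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. IEEE FOCS*, 1995.

[2] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, "The capacity of single-server weakly-private information retrieval," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[3] C.-W. Weng, Y. Yakimenka, H.-Y. Lin, E. Rosnes, and J. Kliewer, "Generative adversarial user privacy in lossy single-server information retrieval," arXiv:2012.03902.

[4] Y. Yakimenka, H.-Y. Lin, E. Rosnes, and J. Kliewer, "Optimal rate-distortion-leakage tradeoff for single-server information retrieval," arXiv:2111.05160.

[5] H. Sun and S. A. Jafar, "Multiround private information retrieval: Capacity and storage overhead," arXiv:1611.02257.

[6] X. Yao, N. Liu, and W. Kang, "The capacity of multi-round private information retrieval from Byzantine databases," arXiv:1901.06907.

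[7] Z. Zhang, E.-h. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, part one: Known statistics," *IEEE Trans. Inf. Theory*, 1997.

[8] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729.

[9] V. Kostina, Y. Polyanskiy, and S. Verdú, "Variable-length compression allowing errors," *IEEE Trans. Inf. Theory*, 2015.

[10] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, 2020.

[11] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, 1974.

[12] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," arXiv:1102.3944.

[13] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

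[14] A. Shapiro, "Asymptotic analysis of stochastic programs," *Ann. Oper. Res.*, 1991.

[15] D. J. Sakrison, "A geometric treatment of the source encoding of a Gaussian random variable," *IEEE Trans. Inf. Theory*, 1968.

[16] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[17] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, 2010.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
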